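# Causes Cost More than Non-causes: ETH-Tight Bounds on Exact Causal Reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian constraint-based causal discovery ranks causal statements by the posterior weight of the DAGs that entail them, and finds this weight by listing all $2^{\Theta(n^2)}$ DAGs on $n$ variables. We determine how far this computation can be improved. We assume that the posterior factors over nodes, and that a DAG entails the statements true in every Markov equivalent maximal ancestral graph (hidden confounders allowed, no selection bias). The reliability of "$Z$ causes $Y$" can then be computed in $2^{O(n\log n)}$ operations. Under the Exponential Time Hypothesis this is optimal, even for deciding whether the reliability equals one. For exact computation the lower bound persists under a uniform prior and the K2 score, given many-valued variables. In contrast, the reliabilities of all *absent* causal relations take only $O(4^nn^2)$ operations, and a present relation takes $2^{O(n)}$ once hidden confounders are excluded.

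## 1 Introduction: Exact Causal Reliability

Independencies determine a causal graph only up to Markov equivalence. They support a causal claim only if it holds throughout the equivalence class. With finite data the class is itself uncertain, and the BCCD algorithm of Claassen and Heskes (2012) measures the *reliability* of a claim by the posterior probability that the class supports it.

We first fix the terms. Let $V$ be a set of $n$ variables. In a directed acyclic graph (DAG) on $V$, node $v$ has parents $\mathrm{pa}(v)$ and *family* $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Hidden confounders are represented by *maximal ancestral graphs* (MAGs) with directed and bidirected edges (Richardson and Spirtes, 2002). For $Z\notin T\subseteq V$, the statement $Z\Rightarrow T$ says that $Z$ is an ancestor of some node of $T$, and $Z\not\Rightarrow T$ is its negation. This includes the disjunctions $(Z\Rightarrow X)\vee(Z\Rightarrow Y)$ used in BCCD.

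A DAG $\mathcal G$ **entails** a statement $L$ if $L$ holds in every MAG Markov equivalent to $\mathcal G$. The input is a table of local weights $w_v(P)\ge0$, and $w(\mathcal G)=\prod_v w_v(\mathrm{pa}(v))$. This covers any decomposable score with a modular prior. Assuming positive total weight, the **reliability** of $L$ is

$$p(L)=\frac{\sum_{\mathcal G\text{ entails }L}w(\mathcal G)}{\sum_{\mathcal G}w(\mathcal G)}.\tag{1}$$

We write $p_{\rm cs}(L)$ for the version under causal sufficiency, in which $L$ need only hold in every equivalent DAG.

Eq. (1) is Lemma 1 of Claassen and Heskes (2012) with a prior supported on DAGs. Their implementation enumerates DAGs and stops at five variables. At that size it also withholds some conclusions, to guard against unfaithful DAG approximations. We study eq. (1) itself, and make no claim about that more cautious mapping.

**Exact averaging procedures**

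Enumeration can be avoided for several features of a *single* DAG. Edge posteriors take single-exponential time (Koivisto and Sood, 2004; Tian and He, 2009). So do ancestor relations (Parviainen and Koivisto, 2011), for which Pensar et al. (2020) reach $O(3^nn)$. These methods count a directed path whether or not it is identifiable.

For features of the *equivalence class*, Chickering (1995) proposed summing over a few probable classes, and Friedman and Koller (2003) used sampling. Identifiable ancestors can be read from one given class; see Fang et al. (2022) for the causally sufficient case and Mooij and Claassen (2020) for criteria with confounders. We know of no earlier exact method for eq. (1) with exponent $o(n^2)$, and of no superexponential lower bound.

## 2 Causes and Non-causes

The Exponential Time Hypothesis (ETH) states that 3-SAT on $k$ variables needs time $2^{ck}$ for some $c>0$. It rules out extending the single-exponential methods to eq. (1).

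**Theorem 1.** Assume ETH.

(a) No algorithm decides whether $p(Z\Rightarrow Y)=1$ in time $2^{o(n\log n)}$, even when all local weights are 0 or 1.

(b) For the uniform prior over DAGs and the K2 score, no algorithm computes $p(Z\Rightarrow Y)$ exactly in time $2^{o(n\log n)}N^{O(1)}$ from $N$ records of $N$-valued variables.

The table has only $n2^{n-1}$ entries, so its size does not explain the bound. By (a), the quantity $1-p(Z\Rightarrow Y)$ cannot even be approximated within any finite factor in that time. The exponent is tight, and the barrier disappears if we ask about absence or exclude confounders.

**Theorem 2.** $p(Z\Rightarrow T)$ can be computed in $2^{O(n\log n)}$ arithmetic operations.

**Theorem 3.** (a) All values $p(X\not\Rightarrow T)=p_{\rm cs}(X\not\Rightarrow T)$, and the posteriors of all compelled edges, can be computed together in $O(4^nn^2)$ arithmetic operations.

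(b) $p_{\rm cs}(Z\Rightarrow T)$ can be computed in $2^{O(n)}$ arithmetic operations.

For integer weights these are also running times, up to a factor polynomial in $n$ and the bit length.

▶ The idea is that confounders can explain away all paths from $Z$ to $Y$ only through a chain of *nested* parent sets. One such chain orders many reversible parts of the graph at once. Each part can check its own order, and each link of the chain can check a cross-section of all parts. Together they verify a crossword holding $\Theta(n\log n)$ bits.

## 3 Reading Causes from a DAG

### 3.1 Standard facts

We use the following published results.

**(F1)** Two MAGs are equivalent iff they have the same adjacencies and unshielded colliders, and agree on the collider status of the discriminated node on every path that is discriminating in both (Spirtes and Richardson; see Zhang and Spirtes, 2005, Prop. 1). In a DAG, a discriminating path for $b$ has the form $x\to q\leftarrow b\to y$, with $q\to y$ and $x,y$ nonadjacent. An ancestral graph is maximal iff no two nonadjacent nodes are joined by an *inducing path*, one whose inner nodes are all colliders and ancestors of an endpoint (Richardson and Spirtes, 2002).

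**(F2)** A MAG that is equivalent to a DAG is equivalent to a DAG containing all its directed edges (Zhang and Spirtes, 2005, Prop. 2).

**(F3)** The reversible edges of a DAG partition $V$ into *chain components*, each with a connected chordal skeleton. All nodes of a component $\tau$ have the same set $P(\tau)$ of parents outside $\tau$. Edges between components are compelled and follow a common order of the components. The equivalent DAGs arise by choosing independently for each component a *moral orientation*, that is, an acyclic one without unshielded colliders (Andersson et al., 1997).

**(F4)** A chordal graph has a moral orientation with a topological order that begins with any given ordered clique (Tarjan and Yannakakis, 1984).

A connected, morally oriented graph has exactly one source, its *root*, since a shortest path between two sources would contain an unshielded collider. Also, if $S\subseteq\tau$ contains all parents in $\tau$ of its members, then any moral reorientation of $S$ leaves $\tau$ moral. We write $\tau(v)$ for the component of $v$.

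**(F5)** Node $v$ is not the root of its component iff it has a parent $u$ with
$$P(\tau(u))\subseteq\mathrm{pa}(v)\subseteq\mathrm{fa}(u).$$
In that case $u$ is the last parent of $v$ in every topological order, and $\tau(v)=\tau(u)$. This restates the algorithm Find-Compelled (Chickering, 1995, Thm. 10).

We call this $u$ the *predecessor* of $v$. Following predecessors from $v$ to the root gives the *spine* of $v$. By (F5), it contains all parents in $\tau(v)$ of its members.

### 3.2 Certificates of non-entailment

Write $u\prec v$ if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$. This relation is transitive.

**Definition 1 (Certificate).** Let $D$ be a set of nodes in a DAG, with $Z\in D$ and $D\cap T=\emptyset$. Let $C$ be the set of children of $D$ outside $D$. Then $D$ is a **certificate** if

- (C1) $d\prec c$ for every edge $d\to c$ from $D$ to $C$, and
- (C2) $C$ is totally ordered by $\prec$.

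A certificate is *tight* if each of its nodes is reached from $Z$ by a directed path inside $D$. Restricting a certificate to these nodes gives a tight one. In a tight certificate $Z$ is a parent of every $c\in C$, by applying (C1) backwards along a path.

The next lemma is a simultaneous form of the single mark changes of Zhang and Spirtes (2005).

**Lemma 1.** $\mathcal G$ does not entail $Z\Rightarrow T$ iff some equivalent DAG has a certificate.

*Proof.* Let $\mathcal M$ be an equivalent MAG in which the set $D$ of descendants of $Z$, including $Z$, avoids $T$. Let $\mathcal H$ be the DAG given by (F2). Every arrowhead of $\mathcal H$ is in $\mathcal M$, and the edges of $\mathcal H$ that leave $D$ are bidirected in $\mathcal M$.

Suppose $x\to d\to c$ in $\mathcal H$, with $d\in D$ and $c\in C$. This triple is a collider in $\mathcal M$ only, so it is shielded, and acyclicity gives $x\to c$. This proves (C1). As above, $Z$ is then a parent in $\mathcal H$ of all of $C$.

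For distinct $c,c'\in C$, the triple $c,Z,c'$ is a collider in $\mathcal M$ only. So $c,c'$ are adjacent, say $c\to c'$ in $\mathcal H$. Suppose a parent $x$ of $c$ is not adjacent to $c'$. The unshielded noncollider $x,c,c'$ forces $c\to c'$ in $\mathcal M$. Then $x,c,Z,c'$ discriminates $Z$ in both graphs, contradicting (F1). Hence $c\prec c'$.

Conversely, take a certificate in $\mathcal H$, and obtain $\mathcal M$ by making every edge from $D$ to $C$ bidirected. No directed edge now leaves $D$. So $Z\not\Rightarrow T$ in $\mathcal M$, and, as $\mathcal H$ is acyclic, $\mathcal M$ is ancestral. New colliders lie in $D$ and are shielded, by (C1) and (C2). On a discriminating path $x\to q\leftarrow b\to y$ of $\mathcal H$, node $b$ becomes a collider only if $q,y\in C$. But then $q\prec y$, making $x,y$ adjacent.

By (F1) it remains to check maximality. Take a shortest inducing path between nonadjacent nodes. As $\mathcal M$ is ancestral, it has at least two inner nodes. So it contains a subpath $u\,{*\!\!\to}\,d\leftrightarrow c\,{\leftarrow\!\!*}\,u'$ with $d\in D$, $c\in C$. An edge into $C$ always comes from an $\mathcal H$-parent, and is bidirected exactly when that parent is in $D$. There are three cases.

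- If $u\to d$, then $u$ is an endpoint, and (C1) lets us skip $d$.
- If $u\in C$ and $c\prec u$, the edge from $u'$ to $u$ skips $d$ and $c$.
- If $u\in C$ and $u\prec c$, we go to $c$ directly from the node before $u$, or from $u$ itself if it is an endpoint.

Each case gives a shorter inducing path, a contradiction. □

**Example 1.** The DAG $X\to Y\leftarrow Z$ is equivalent to no other DAG. Still, $D=\{Z\}$ is a certificate against $Z\Rightarrow Y$, corresponding to the MAG $X\to Y\leftrightarrow Z$.

**Lemma 2.** In Lemma 1 we may require that the certificate is tight and that $Z$ is the root of its component.

*Proof.* Take a tight certificate, and let $k_1,\dots,k_r$ be the parents of $Z$ in its component. Reorient the spine of $Z$ to begin with $Z,k_1,\dots,k_r$. The spine consists of ancestors of $Z$, so no other node of $D\cup C$ is affected. The set $C$ gains exactly the $k_i$. Now $Z\prec k_1\prec\dots\prec k_r$, and the family of $k_r$ is the old family of $Z$. That set lies in $\mathrm{pa}(c)$ for every old $c\in C$. □

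## 4 The Lower Bound

### 4.1 Crosswords

A *crossword* is an $m\times m$ grid with an alphabet of at most $\sqrt m$ symbols, and a list of allowed words for each row and each column. We require that the words allowed in any one row are rearrangements of each other. A solution fills the grid so that all rows and columns are allowed. The grouping and guessing below follow the method of Cygan et al. (2017); see also Lokshtanov et al. (2018).

**Lemma 3.** Under ETH, solvability of crosswords cannot be decided in time $2^{o(m^2\log m)}$.

*Proof.* Under ETH, 3-colouring a $k$-node graph of maximum degree four has no $2^{o(k)}$ algorithm (see Cygan et al., 2017). Put $b=\lfloor\log_{81}m\rfloor$, with $m$ least such that $bm>8\lceil k/m\rceil$. Then $m^2\log m=O(k)$.

Split the nodes into $m$ groups of size at most $\lceil k/m\rceil$. Assign the edges one by one to $m$ columns, so that no column gets more than $b$ edges meeting the same group. This is possible because each endpoint rules out at most $4\lceil k/m\rceil/b$ columns.

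Cell $(i,j)$ records the colours of the nodes of group $i$ that lie on edges of column $j$. This needs at most $9^b\le\sqrt m$ symbols. A row is allowed if it comes from one colouring of its group, and a column is allowed if it colours its edges properly. A solution exists iff the graph is 3-colourable.

Finally, guess how often each symbol occurs in each row. There are at most $(m+1)^{m\sqrt m}=2^{o(k)}$ guesses, and each gives a crossword constructible in time $2^{O(m\log m)}$. □

### 4.2 From crosswords to causal graphs

Take a set $U$ of $O(m\log m)$ nodes, and give the words $\omega$ of length $m$ distinct subsets $U_\omega\subseteq U$ of equal size.

Row $i$ gets $m$ *tokens*, labelled by its symbols with their multiplicities. Its *row nodes* are a start node $s_i$ and two halves $x^-,x^+$ of each token $x$. For each word $\omega$ allowed in the row, fix an order $x_1,\dots,x_m$ of the tokens that spells $\omega$. The *path of $\omega$* is the sequence
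$$s_i,\;x_1^-,\;x_1^+,\;\dots,\;x_m^-,\;x_m^+ .$$

Add nodes $z',z'',Z,c_0,\dots,c_m,Y$, so that $n=\Theta(m^2)$. The following parent sets get weight 1, and all others get weight 0.

1. The nodes of $U$ and $z',z''$ have no parents. Node $Z$ has parents $z',z''$.
2. A row node *chooses* a word $\omega$ allowed in its row. Its parents are $Z$, the set $U_\omega$, and the **next** node on the path of $\omega$, if there is one.
3. Node $c_0$ has parents $U\cup\{z',z'',Z,s_1,\dots,s_m\}$.
4. For $j\ge1$, node $c_j$ has the parents of $c_0$ and the nodes $c_0,\dots,c_{j-1}$ as parents. From each row it also takes both halves of any $j-1$ tokens and the minus half of one more. These $m$ half-taken tokens must spell a word allowed in column $j$.
5. Node $Y$ has parents $c_0,\dots,c_m$.

Call a DAG of weight 1 *admissible*. If some node has no option, the crossword is unsolvable. Otherwise an admissible DAG exists: let the nodes of each row choose a common word.

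**Lemma 4.** The crossword is solvable iff some admissible DAG does not entail $Z\Rightarrow Y$.

*Proof.* Given a solution, let all nodes of each row choose that row's word, and let $c_j$ take the first $2j$ nodes of each path, for $j\ge1$. This DAG is admissible, and its row edges point backwards along the paths.

Reverse all row edges. The nodes of a row share their outside parents, so the new DAG is equivalent. In it, let $D$ consist of $Z$ and all row nodes. Then $C=\{c_0,\dots,c_m\}$ with $c_0\prec\dots\prec c_m$. Condition (C1) holds because $\mathrm{pa}(c_j)$ contains $U\cup\{z',z'',Z\}$ and meets each path in an initial segment. Lemma 1 applies.

Conversely, let $\mathcal G$ be admissible, and let $\mathcal M$ be an equivalent MAG with $Z\not\Rightarrow Y$. The nodes $Z$ and $c_j$ are unshielded colliders between $z'$ and $z''$, while $z'$ is adjacent neither to a row node nor to $Y$. So $\mathcal M$ contains $Z\to v$ for every row node $v$, and $c_j\to Y$ for every $j$. Hence every edge between a row node $v$ and some $c_j$ has an arrowhead at $v$. Preservation of unshielded noncolliders now gives:

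$(*)$ If $v,v'$ are adjacent row nodes, with $v\in\mathrm{pa}_{\mathcal G}(c_j)$ and $v'\notin\mathrm{pa}_{\mathcal G}(c_j)$, then $v\to v'$ in $\mathcal M$.

Fix a row. Let $\omega$ be the word chosen by its start node, with path $v_0,\dots,v_{2m}$. By $(*)$ for $c_0$, we have $v_0\to v_1$ in $\mathcal M$. Suppose inductively that $v_t$ chooses $\omega$ and that $v_t\to v_{t+1}$ in $\mathcal M$.

If $v_{t+1}$ chose $\omega'\ne\omega$, then any $u\in U_\omega\setminus U_{\omega'}$ would give an unshielded collider $u\to v_t\leftarrow v_{t+1}$ in $\mathcal G$ that is absent from $\mathcal M$. So $v_{t+1}$ chooses $\omega$. If $t+2\le 2m$, then $v_{t+2}\to v_{t+1}\to v_t$ in $\mathcal G$. This triple is unshielded, since $v_t$ has only one parent in its row and $\mathcal G$ is acyclic. Therefore $v_{t+1}\to v_{t+2}$ in $\mathcal M$.

The whole path thus points forwards in $\mathcal M$. By $(*)$, the parents of $c_j$ on it form an initial segment. For $j\ge1$ this segment has length $2j$, so its half-taken token carries the $j$th symbol of $\omega$. By rule 4, the words chosen by the start nodes solve the crossword. □

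So $p(Z\Rightarrow Y)<1$ iff the crossword is solvable. The table takes time $2^{O(n)}$ to write, and $n\log n=\Theta(m^2\log m)$. With Lemma 3 this proves Theorem 1(a).

### 4.3 Uniform prior and K2 score

The table above has two further properties.

- (i) All admissible DAGs have the same number of sources.
- (ii) No set is an allowed family of two different nodes.

For (ii), the family of a row node reveals the row and the word, and the child is its first row node on that word's path. The other families are told apart by inspection. We now simulate the table with data, using interpolation in the manner of Valiant (1979).

**Lemma 5.** For a 0/1 table satisfying (i) and (ii), the admissible DAGs that entail $L$ can be counted in time $2^{O(n)}$, given an oracle for $p(L)$ under the uniform prior and the K2 score. Each call has $N=2^{O(n)}$ records of $n$ variables with $N$ values each.

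*Proof.* Number the nodes $0,\dots,n-1$. Put $t(F)=2^i$ if $F$ is an allowed family of node $i$, and $t(F)=0$ otherwise. We claim that a DAG is admissible iff
$$\textstyle\sum_v t(\mathrm{fa}(v))=2^n-1.\tag{2}$$
Necessity is clear. Conversely, $n$ terms that are zero or powers of two have this sum only if each of $2^0,\dots,2^{n-1}$ occurs once. So $\mathrm{fa}(v)$ is allowed for $\pi(v)$, for some permutation $\pi$. As $\pi(v)\in\mathrm{fa}(v)$, acyclicity forces $\pi$ to be the identity.

By Möbius inversion, $t(F)=\sum_{S\supseteq F}e_S$ for nonempty $F$, with integers $|e_S|\le4^n$. Split $e=e^+-e^-$ into positive and negative parts. Split $t=t^+-t^-$ accordingly, with $t^\pm(\emptyset)=0$. Then $0\le t^\pm\le8^n$.

Let $R=(n8^n+1)^2$ and $N=2R\,8^n$. For $0\le j,k<R$, form a data set of $N$ records. For each nonempty $S$ it has $je_S^++ke_S^-$ pairs of records that agree exactly on $S$. The pairs are disjoint, and apart from these agreements no variable repeats a value. Thus $h(F)=jt^+(F)+kt^-(F)$ pairs agree on a nonempty set $F$.

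In the K2 score (Cooper and Herskovits, 1992), a parent configuration with child counts $M_1,\dots,M_N$ contributes $(N-1)!\prod_l M_l!\,/\,(N-1+\sum_l M_l)!$. A lone record gives $1/N$. A pair gives $1/(N(N+1))$, doubled if it agrees on the child. With $\alpha=N/(N+1)$, the local score is therefore
$$N^{-N}\alpha^{h(P)}2^{h(P\cup\{v\})},$$
multiplied by $\gamma=N^N(N-1)!/(2N-1)!$ when $P=\emptyset$. A DAG with $s$ sources has weight
$$N^{-nN}\gamma^{s}\,(\alpha^{a_+}2^{b_+})^j\,(\alpha^{a_-}2^{b_-})^k,$$
where $a_\pm=\sum_vt^\pm(\mathrm{pa}(v))$ and $b_\pm=\sum_vt^\pm(\mathrm{fa}(v))$.

The denominator of eq. (1) takes $2^{O(n)}$ operations by eq. (3) below, so the oracle yields the numerator for all $j,k$. The $R$ numbers $\alpha^a2^b$ with $0\le a,b\le n8^n$ are distinct, since $N+1$ is odd and coprime to $N$. Inverting a Vandermonde matrix in $j$ and in $k$ gives the sum of $\gamma^s$ over the entailing DAGs with each value of $(a_+,b_+,a_-,b_-)$.

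Add the sums with $b_+-b_-=2^n-1$. By (2) and (i), the result is the required count times a fixed power of $\gamma$. This power is found by repeating the calculation with the denominators, as eq. (3) also counts the admissible DAGs. All numbers have $2^{O(n)}$ bits. □

Comparing this count with the number of admissible DAGs decides the crossword. This proves Theorem 1(b).

## 5 A Matching Algorithm

We cannot simply sum over certificates, because one DAG may have many. We first turn Lemma 1 into a deterministic test, and then show that the test needs little information about the DAG.

### 5.1 A deterministic test

Reorient the spine of $Z$ to begin at $Z$, and give $Z$ two new nonadjacent parents. Call the result $\mathcal G^+$. All its edges at $Z$ are compelled. So, after deleting the new nodes, its equivalent DAGs are exactly the equivalents of $\mathcal G$ in which $Z$ is a root.

In this subsection, components are those of $\mathcal G^+$, and $\{Z\}$ is one of them. The two new nodes are otherwise ignored, also in $P(\{Z\})$.

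---
**Algorithm 1** Labelling

Start with $\mathcal Q=\emptyset$. For each component $\tau$, in reverse topological order:

1. Let $B(\tau)$ be the set of nodes of $\tau$ that lie in $T$, or in $P(\sigma)$ for a blocked component $\sigma$.
2. Label $\tau$ *open* if both conditions below hold, and *blocked* otherwise.
   - (O1) $\tau$ has a moral orientation with $\mathrm{pa}(v)\subseteq Q$ for all $Q\in\mathcal Q$ and $v\in\tau\cap Q$.
   - (O2) If $B(\tau)\ne\emptyset$, then $B(\tau)$ is a clique, $Z\in P(\tau)$, and $P(\tau)\cup B(\tau)\subseteq Q$ for all $Q\in\mathcal Q$.
3. If $\tau$ is open and $B(\tau)\ne\emptyset$, add $P(\tau)$ to $\mathcal Q$.
---

By (O2), each set added to $\mathcal Q$ is contained in all earlier ones.

**Lemma 6.** $\mathcal G$ does not entail $Z\Rightarrow T$ iff $\{Z\}$ is open.

*Proof.* Suppose $\{Z\}$ is open. Then $B(\{Z\})=\emptyset$ by (O2). Orient each open $\tau$ as in (O1). If $B(\tau)\ne\emptyset$, reorient $\tau\cap Q$ to begin with $B(\tau)$, where $Q$ was the smallest member of $\mathcal Q$ when $\tau$ was tested. If there was none, reorient all of $\tau$. This preserves (O1).

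Let $D$ be the union of $\tau\setminus B(\tau)$ over open $\tau$. It contains $Z$ and avoids $T$. An edge $d\to c$ leaving $D$ cannot enter a blocked component, by step 1. Nor can it stay in the component $\tau$ of $d$, as $B(\tau)$ comes first. So $c\in B(\sigma)$ for an open $\sigma$ with $d\in P(\sigma)$, and (O1) gives $d\prec c$. The nodes of the sets $B(\sigma)$, for open $\sigma$, are totally ordered by $\prec$: within a component by the orientation, and across components by (O2). Hence $D$ is a certificate.

Conversely, take a DAG and certificate as in Lemma 2. Call a component *touched* if it meets $D\cup C$. By tightness, a touched component other than $\{Z\}$ has an outside parent in $D$. So every touched component lies inside $D\cup C$. We show, by induction along the algorithm, that each touched $\tau$ is open and has $B(\tau)\subseteq C$.

A node of $D\cap\tau$ is not in $T$, and the components it points into are touched, hence open. So $B(\tau)\subseteq C$. It is therefore a clique of children of $Z$.

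Let $Q=P(\sigma)\in\mathcal Q$. Since $Z\in Q$, the component $\sigma$ is touched, and we may pick $c\in B(\sigma)\subseteq C$. If $v\in\tau$ is adjacent to $c$, the edge is $v\to c$, and $v\prec c$ by (C1) or (C2). As $\mathrm{fa}(v)$ avoids $\sigma$, we get $\mathrm{fa}(v)\subseteq Q$. Taking $v\in\tau\cap Q$ proves (O1), and taking $v\in B(\tau)$ completes (O2). □

### 5.2 Summing over answers

An *assignment* gives each node a parent set, possibly creating cycles. Consider procedures that access an assignment only through two kinds of query, both of which may depend on earlier answers.

- In an **aggregate query**, each node reports an integer in $[0,n^{O(1)}]$ computed from its own parent set. The answer is the sum or the maximum.
- In a **pair query**, the answer is one bit computed from the parent sets of two named nodes.

**Lemma 7.** Suppose a deterministic polynomial-time procedure makes $O(n)$ queries, and the queried pairs always form a forest. Then the total weight of the assignments it accepts can be computed in $2^{O(n\log n)}$ operations.

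*Proof.* There are $n^{O(n)}$ answer sequences. Each determines the queries and the verdict, and each assignment is consistent with exactly one. Discard sequences on which the procedure rejects or breaks its bounds.

For each remaining sequence, sum over the consistent assignments by dynamic programming on the forest. The state of a subtree is the parent set of its top node, together with the partial result of every aggregate query. There are $2^nn^{O(n)}$ states. Pair answers are checked when subtrees are joined, and aggregate answers once all trees have been combined. □

The difficult test is (O1). For a function $\ell:\tau\to\{0,\dots,n\}$, let $R_v$ be the connected component of $v$ in $\{u\in\tau:\ell(u)\ge\ell(v)\}$. Let $\partial R$ be the set of neighbours of $R$ in $\tau\setminus R$.

**Lemma 8.** A chain component $\tau$ has a moral orientation along which $\ell$ never decreases iff every $\partial R_v$ is a clique. Given $\tau$, $\ell$ and a topological order of the current DAG, this can be tested with $O(|\tau|)$ aggregate queries.

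*Proof.* We first note the following, for any moral orientation.

$(**)$ If $R\subseteq\tau$ is connected with root $\rho$, then $\partial R$ is the disjoint union of $\mathrm{pa}(\rho)\cap\tau$ and the nodes of $\tau\setminus R$ with a parent in $R$.

Indeed, suppose $x\in\partial R$ has no parent in $R$, and $x\to r\in R$. Morality makes $x$ a parent of each node on a directed path from $\rho$ to $r$ in $R$, working backwards. Disjointness follows from acyclicity.

If $\ell$ never decreases, no edge leaves $R_v$ within $\tau$. By $(**)$, $\partial R_v$ consists of parents of one node, and so is a clique.

For the converse, delete $R=R_v$ for a node $v$ of maximum level. Paths through $R$ can be shortcut in the clique $\partial R$, so the hypothesis holds for the remaining chordal graph. Orient that graph by induction. Then use (F4) to orient $R\cup\partial R$, beginning with $\partial R$ in the order it already has.

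For the test, give edge $uv$ the value $\min(\ell(u),\ell(v))$. Prim's algorithm finds a maximum spanning tree with $|\tau|-1$ maximum queries, and this tree determines every $R_v$. For each such $R$, the root is its first node, and $(**)$ gives $|\partial R|$ in one sum query.

Finally, $\partial R$ is a clique iff
$$|\partial R|=\max\{\,|(\mathrm{fa}(u)\cap\tau)\setminus R| : u\in\tau,\ \mathrm{fa}(u)\cap R\ne\emptyset\,\}.$$
Each set on the right is a clique inside $\partial R$. If $\partial R$ is a clique, equality is attained at its last node with a parent in $R$, or at $\rho$ if there is none. The maximum costs one query. □

*Proof of Theorem 2.* We carry out the test of Lemma 6 within the limits of Lemma 7.

*Order.* Repeatedly ask for the largest unlisted node whose parents are all listed, and reject if the list gets stuck. This gives a topological order. Then ask each node for its last parent.

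*Spine.* Read the parents of $x_0=Z$. Given $\mathrm{pa}(x_t)$, let $x_{t+1}$ be its last element, and ask whether $\mathrm{pa}(x_t)\subseteq\mathrm{fa}(x_{t+1})$. If so, read the parents of $x_{t+1}$ outside $\mathrm{pa}(x_t)$. Stop at the first failure or at an empty parent set. A node once read remains a parent until it becomes some $x_t$, and never returns after that. So this takes $O(n)$ aggregate queries.

By (F5), the last node whose parents were read is a root, and applying (F5) downwards identifies the spine of $Z$. All parent sets on the spine are now known, so each node can compute its own parent set in $\mathcal G^+$.

*Components.* Find a topological order and the last parents in $\mathcal G^+$. In that order, test (F5) by one pair query between each node other than $Z$ and its last parent $u$, if it has one. The set $P(\tau(u))$ is determined by $\mathrm{pa}(u)$ and the earlier answers. These are the only pair queries, and they form a forest.

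*Labels.* The set $B(\tau)$ takes $|\tau|$ queries. Condition (O2) takes $O(1)$ queries, since a clique is recognized by its edge count and only the smallest $Q$ matters. The members of $\mathcal Q$ take $O(n)$ queries in total: read the first, and afterwards only the nodes that drop out.

For (O1), check with one query that $P(\tau)$ lies in the smallest $Q$ meeting $\tau$, if any. Then apply Lemma 8 with $\ell(v)=|\{Q\in\mathcal Q:v\notin Q\}|$.

Altogether there are $O(n)$ queries. Lemma 7 gives the weights of the entailing and of the non-entailing DAGs. □

## 6 Two Single-Exponential Cases

### 6.1 Absent relations

By (F2), a directed path in an equivalent MAG also occurs in an equivalent DAG. So confounders play no role in the entailment of $X\not\Rightarrow T$.

Let $r(X)$ be the root of $\tau(X)$. By (F3), its descendants are all nodes of the components reachable from $\tau(X)$, including $\tau(X)$ itself. This set contains the descendants of $X$ in any equivalent DAG, with equality when $X$ is made the root. Hence **$\mathcal G$ entails $X\not\Rightarrow T$ iff $T$ avoids the descendants of $r(X)$.**

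*Proof of Theorem 3(a).* We start with three standard inclusion–exclusion tables (cf. Tian and He, 2009). For disjoint $S,A$, put $a(S,A)=\prod_{v\in S}\bigl(-\sum_{P\subseteq A}w_v(P)\bigr)$.

For $A\subseteq A'$, let $F(A,A')$ be the weight of the acyclic ways to give the nodes of $A'\setminus A$ parents in $A'$. Inclusion–exclusion over the nodes whose parents all lie in $A$ gives the recursion
$$\sum_{S\subseteq A'\setminus A}a(S,A)\,F(A\cup S,A')=\mathbf 1[A=A'].\tag{3}$$
The denominator of eq. (1) is $F(\emptyset,V)$.

Likewise, for disjoint $A,B$, the acyclic ways to give each remaining node a parent set not contained in $A$ have weight
$$\Delta(A,B)=\sum_{S\subseteq V\setminus(A\cup B)}a(S,A)\,F(A\cup B\cup S,V).$$
These are the completions in which all remaining nodes descend from $B$. For $P\subseteq A$, the DAGs on $A$ with no sink outside $P$ have weight
$$E(A,P)=\sum_{S\subseteq A\setminus P}a(S,A\setminus S)\,F(\emptyset,A\setminus S).$$
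All three tables take $O(4^n)$ operations.

Call $x_1,\dots,x_k$ a *thread over $P$* if $\mathrm{pa}(x_1)=P$ and $P\cup\{x_{i-1}\}\subseteq\mathrm{pa}(x_i)\subseteq\mathrm{fa}(x_{i-1})$ for $i>1$. By (F5), the spine of a node is the unique thread from a root to that node.

For $K\subseteq B$, let $\theta(P,B,K)$ be the weight of the threads over $P$ on node set $B$ whose last node $x$ satisfies $x\in K\subseteq\mathrm{fa}(x)$. Set $\theta(P,\emptyset,\emptyset)=1$. Removing the last node gives, for $B\ne\emptyset$,
$$\theta(P,B,K)=\sum_{x\in K}\ \sum_{K\subseteq K'\subseteq B}w_x\bigl(P\cup (K'\setminus x)\bigr)\,\theta(P,B\setminus x,K'\setminus x).$$
One fast superset summation for each $(P,B,x)$ fills this table in $O(4^nn^2)$ operations.

Let $E^*(A,P)$ be the part of $E(A,P)$ for which a new node with parents $P$ would be a root. By (F5), being a root depends only on a node's ancestors. Classify the DAGs counted by $E(A,P)$ by the set $B$ of old nodes on the new node's spine. The root of that spine has parents $P\setminus B$ and proper ancestors $A\setminus B$, so
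$$E(A,P)=\sum_{B\subseteq A}E^*(A\setminus B,P\setminus B)\;\theta(P\setminus B,B,P\cap B).\tag{4}$$

The term $B=\emptyset$ is $E^*(A,P)$, and every other nonzero term has $P\cap B\neq\emptyset$. So eq. (4) determines $E^*$ by induction on $|P|$. For fixed $P$ and $P\cap B$, the sum over $B\setminus P$ is a subset convolution on $V\setminus P$. It takes $O(2^{n-|P|}n^2)$ operations for all $A$ together (Björklund et al., 2007), giving $O(4^nn^2)$ in total.

Put $F^*(A,P)=\sum_{P\subseteq A'\subseteq A}E^*(A',P)F(A',A)$. This is the weight of all DAGs on $A$ for which a new node with parents $P$ is a root. The DAGs in which $r(X)$ has non-descendants $A$ and parents $P$ therefore have weight
$$W_X(A,P)=F^*(A,P)\sum_{X\in B\subseteq V\setminus A}\theta(P,B,\{X\})\,\Delta(A,B).\tag{5}$$
All these values take $O(4^nn)$ further operations. Summing over all $P$ and $A\supseteq T$ gives the numerator of $p(X\not\Rightarrow T)$. Summing over all $A$ and $P\ni u$ gives that of the compelled edge $u\to X$. □

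### 6.2 Present relations without confounders

*Proof of Theorem 3(b).* We first compute the weight of the DAGs that have a given set $\tau$ as a chain component.

Call a nonempty subset of a component a *block* if it is closed under predecessors. As in eq. (5), the DAGs in which $B$ is a block have weight
$$\sum_{P\subseteq A\subseteq V\setminus B}F^*(A,P)\,\Delta(A,B)\sum_{v\in B}w_v(P)\,g_P(v,\{v\},B\setminus v).$$
Here $g_P(u,K,S)$ is the weight of the ways to place $S$ below a node $u$ with family $P\cup K$ in the tree of predecessors. We have $g_P(u,K,\emptyset)=1$. Splitting off the branch $S'$ that contains $\min S$, much as in Kangas et al. (2014), gives
$$g_P(u,K,S)=\sum_{S',v,K'}g_P(u,K,S\setminus S')\;w_v(P\cup K')\;g_P(v,K'\cup v,S'\setminus v),$$
where $\min S\in S'\subseteq S$, $v\in S'$ and $u\in K'\subseteq K$.

A block $\tau$ is a whole component iff no outside node has its predecessor in $\tau$. Apply inclusion–exclusion over sets $J$ of such nodes. The term for $J$ requires that $\tau\cup J$ is a block in which no node has a parent in $J$, and the latter is imposed by setting weights to zero. All this takes $2^{O(n)}$ ring operations, so the weights may also be polynomials.

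Now let $\tau=\tau(Z)$. Let $T_\tau$ consist of $T\cap\tau$ and the nodes of $\tau$ with a directed path to $T$ that leaves $\tau$ at once. By (F3), this set is the same in all equivalent DAGs. Say that a set $K$ of neighbours of $Z$ in $\tau$ *shields* if the connected component $D_0$ of $Z$ in $\tau\setminus K$ avoids $T_\tau$.

By (F4), the possible values of $\mathrm{pa}(Z)\cap\tau$ are exactly the cliques $K$ of neighbours, including the empty one. In such an orientation $Z$ is the root of $D_0$, so $D_0$ is its set of descendants in $\tau$. Thus $Z\Rightarrow T$ fails in some equivalent DAG iff some clique shields.

If $Z\in T_\tau$, nothing shields. Otherwise $K$ shields iff it contains the second node of every chordless path in $\tau$ from $Z$ to $T_\tau$. These nodes form the critical set of Fang et al. (2022). In either case the indicator of failure equals
$$\sum_{K'\text{ a clique of neighbours}}\ \ \sum_{K\subseteq K',\ K\text{ shields}}(-1)^{|K'\setminus K|},$$
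because the inner sum is 1 when $K'$ is the least shielding set, and 0 otherwise.

Enumerate $\tau$, $K$, $K'$, $D_0$ and a set $D_1\subseteq V\setminus\tau$, with $Z\in D_0\subseteq\tau\setminus K$ and $(D_0\cup D_1)\cap T=\emptyset$. Sum, with the sign above, over the DAGs with component $\tau$ in which

1. $K'\cup\{Z\}$ spans $\binom{|K'|+1}{2}$ edges;
2. exactly one node of $D_0$ has no parent in $D_0$;
3. no edge joins $D_0$ to $\tau\setminus(K\cup D_0)$;
4. a node outside $\tau$ lies in $D_1$ iff it has a parent in $D_0\cup D_1$.

Conditions 2 and 3 make $D_0$ the component of $Z$ in $\tau\setminus K$. Condition 4 makes $D_1$ the set reached from $D_0$ by directed paths that leave $\tau$ at once. So each shielding $K$ is counted once for each clique $K'\supseteq K$.

Conditions 3 and 4 restrict individual parent sets. The counts in 1 and 2 are additive over nodes, and are tracked by the exponents of two indeterminates. There are $2^{O(n)}$ choices of sets, each costing $2^{O(n)}$ operations. □

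## 7 Extensions and Future Work

Under ETH, the exponent for the exact reliability of a cause falls from $n^2$ to $n\log n$ and no further. The bound is for the worst case, and does not exclude estimates with small additive error obtained by sampling. We have not implemented the algorithms; that of Theorem 3(a) is the natural candidate for use beyond five variables.

Three questions remain open. Does Theorem 1(b) hold for binary variables? Does the lower bound survive score-equivalent weights such as BDeu with a uniform prior, given that our reduction weights equivalent DAGs differently? And what is the cost when entailment is weakened to allow for unfaithful DAG approximations?
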